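# The Local Convergence of Rational Iterations That Avoid Wrong Kuhn-Tucker Points

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how fast a rational iteration for an equality constrained polynomial program with $d$ degrees of freedom can converge if it has to avoid the regular Kuhn-Tucker points that are not minimizers. The iteration may carry $p$ real numbers as memory, which must stay bounded and away from poles near such points. Suppose that every regular minimizer gives an attractive fixed point whose memory is a rational function of the problem and the solution. Then the best possible error after $k$ steps is $\exp(-\Theta(k^\gamma))$ with $\gamma=\max\{1,p-d+2\}$, and sequential quadratic programming methods attain it. For arbitrary attractive fixed points, convergence faster than every $\exp(-Ck^{p+1})$, on a set of problems and starting values of positive measure, requires the limiting memory to determine rationally a factorization $LL^T$ of the projected Hessian. Both results rest on a theorem about analytic iterations: at an attractive fixed point, the worst-case error in any group of variables either behaves like $\exp(-\Theta(k^j))$ with an integer $j$, or has R-order greater than one.

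Subject classification: 90C55, 65K05, 37F80, 14P10.

## 1. Introduction

We study iterative methods for the nonlinear program

$$(P)\qquad \min f(x),\qquad x\in\mathbf R^n:\ g(x)=0,$$

where $g:\mathbf R^n\to\mathbf R^m$ and $d:=n-m\ge1$. The unconstrained case $m=0$ is included. The functions $f,g_i$ are polynomials whose degrees do not exceed a fixed number, which is at least 2. Their coefficients form a vector $a\in\mathbf R^b$.

Where $Dg(x)$ has rank $m$, let $\Pi(x)$ be the orthogonal projection onto its nullspace. Let $W(x)$ be the Hessian in $x$ of $f+u^Tg$ at the least squares multiplier $u=-(Dg\,Dg^T)^{-1}Dg\,\nabla f$, and put $H:=\Pi W\Pi$. These matrices are rational in $(a,x)$. The restriction of $H$ to the nullspace is the *reduced Hessian*. A Kuhn-Tucker (K.-T.) point is *regular* if $Dg$ has rank $m$ and the reduced Hessian is nonsingular. We call it a *regular minimizer* if the reduced Hessian is positive definite. All other regular K.-T. points are called *wrong points*.

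A sequential quadratic programming (SQP) method takes the step

$$(1.1)\qquad x^+=x+\lambda\, s(x;B),\qquad \begin{pmatrix}B&Dg(x)^T\\ Dg(x)&0\end{pmatrix}\begin{pmatrix}s\\ v\end{pmatrix}=-\begin{pmatrix}\nabla f(x)\\ g(x)\end{pmatrix}.$$

Stoer and Tapia [20] computed the Jacobian of this map at a K.-T. point. If the columns of $Z$ form an orthonormal basis of the nullspace, its eigenvalues are

$$(1.2)\qquad 1-\lambda\ \ (m\text{ times}),\quad\text{and those of}\quad I-\lambda(Z^TBZ)^{-1}Z^TWZ .$$

For $B=W$ the Jacobian is $(1-\lambda)I$. They concluded that a fixed positive definite $B$ and a small $\lambda$ make minimizers attractive and wrong points repulsive. The convergence is then in general only linear. The choice $B=W$, $\lambda=1$ converges quadratically, but to wrong points as readily as to minimizers. Known second order methods escape from saddle points by testing definiteness or by altering eigenvalues [13], [16]. We ask how far speed and avoidance can be combined by an iteration function that makes no such test.

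A *rational method with memory $p$* is an iteration

$$(1.3)\qquad x_{k+1}=\Phi(a,x_k,w_k),\qquad w_{k+1}=\Psi(a,x_k,w_k),\qquad w_k\in\mathbf R^p,$$

where $\Phi$ and $\Psi$ are rational with real coefficients. No bound is placed on their degrees. A step may therefore use derivatives of any order and any fixed number of linear solves. The memory may hold multipliers, earlier iterates, matrices or damping parameters.

We write $z=(a,x,w)$ and $T(z):=(a,\Phi(z),\Psi(z))$. The map $T$ is *defined* where the least common denominator $q$ of its components is nonzero. A fixed point is *attractive* if $T$ is defined there and the Jacobian of $(\Phi,\Psi)$ with respect to $(x,w)$ has spectral radius less than one. We use the following assumptions.

**(A)** 1) *Avoidance.* The set of $(a,x_0,w_0)$ for which $x_k$ converges to a wrong point has empty interior.

2) *No breakdown at wrong points.* Let $(\bar a,\bar x,\bar w)$ be a fixed point with $\bar x$ wrong. Then there are neighbourhoods $\mathcal N$ of $(\bar a,\bar x)$ and $\mathcal M_0$ of $\bar w$, and a compact set $\mathcal M\supset\mathcal M_0$, such that $T$ is defined on $\mathcal N\times\mathcal M$, and $w_k\in\mathcal M$ whenever $w_0\in\mathcal M_0$ and $(a,x_0),\dots,(a,x_k)\in\mathcal N$.

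Our results are as follows.

At an attractive fixed point of any analytic iteration (1.3), the worst-case error in $x$ either behaves like $\exp(-\Theta(k^j))$ for an integer $1\le j\le p+1$, or has R-order greater than one. No other rate occurs (Theorem 1).

If a rational method satisfies (A), the second case can occur along a branch of regular minimizers only when $H=LL^T$, with $L$ rational in the data, the solution and the limiting memory (Theorem 2). In this sense a fast method has to compute a factorization of Cholesky type.

Suppose in addition that every regular minimizer gives an attractive fixed point whose memory is a rational function of $(a,x)$, as are multipliers, Hessians and parameters that tend to zero. Then the optimal exponent is

$$(1.4)\qquad \gamma:=\max\{1,\ p-d+2\}$$

(Theorems 3 and 4). Thus superlinear convergence needs $d$ numbers of memory, each further number gains exactly one power of $k$, and no finite memory gives an R-order above one. If the memory may converge to square roots, then $d$ numbers give R-quadratic convergence (Theorem 5).

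For $p=0$, (1.3) is a purely iterative algorithm in the sense of Smale [19]. McMullen [12] proved that no complex algorithm of this kind is generally convergent for the roots of polynomials of degree at least four. Shub and Smale [18] showed that complex conjugation, and hence real arithmetic, removes that obstruction. The obstruction found here arises in real arithmetic, because some solutions of the K.-T. equations have to be rejected. The idea of following attractive fixed points through an algebraic family is taken from [12].

Avoidance theorems such as [10], [14] treat particular methods and do not limit the speed of all avoiding methods. The classical theory [15, Section 10.1] determines the linear rate of the whole state $(x,w)$, but not the rate of a part of it. Valuations were used to study noninvertible analytic maps in two variables by Favre and Jonsson [6] and by Ruggiero [17]. Our use of orders of vanishing is in the same spirit. The sign count in Theorem 3 is Bröcker's fan argument [1].

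The model excludes line searches and other branching. It also excludes the usual secant updates, which are undefined at the solution. The methods of Section 4 serve to show sharpness, and we claim no global convergence for them.

## 2. Estimates for the Iterates of an Analytic Map

In this section $T=(a,\Phi,\Psi)$ need only be real analytic near an attractive fixed point $z_*=(a_*,x_*,w_*)$. It need not be related to (P), and $b=0$ is allowed. By the implicit function theorem, $z_*$ lies on an analytic *branch* $(a,x(a),w(a))$ of fixed points.

We use the coordinates $a-a_*$ and $y:=(x-x(a),w-w(a))$ and extend $T$ to complex arguments. In a suitable norm, $\|y^+\|\le\kappa\|y\|$ near $0$, with $\kappa<1$. Let $U_\epsilon$ be the complex ball of radius $\epsilon$ for the norm $\max\{\|a-a_*\|,\|y\|\}$. Then $T(U_\epsilon)\subset U_\epsilon$ for small $\epsilon$. The letters $c,C$ denote positive constants independent of $k$.

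Let $\mathcal O$ be the ring of holomorphic germs at $0$. Its prime ideals correspond to the irreducible germs of analytic sets. We use three standard facts.

**(F1)** An irreducible germ $V$ has arbitrarily small neighbourhoods $O$ such that $V\cap O$ is irreducible. A holomorphic function on $O$ either vanishes on $V\cap O$ or is nonzero on a dense subset of it [7].

**(F2)** (Łojasiewicz inequality [3].) Let finitely many holomorphic functions $\varphi_i$ have the common zero set $V\neq\emptyset$. On each compact subset of their domain, $\operatorname{dist}(z,V)^\alpha\le C\sum_i|\varphi_i(z)|$ for some integer $\alpha\ge1$.

**(F3)** (Two-constants theorem [9].) Let $S\subset U_{\epsilon/2}$ be a compact set of real points with positive real Lebesgue measure. There is $c>0$ such that $\sup_{U_{\epsilon/2}}|h|\le(\sup_S|h|)^c$ for all holomorphic $h$ on $U_\epsilon$ with $|h|\le1$.

We first need a bound for products.

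**Lemma 1.** *Let $V$ be an irreducible germ and let $\epsilon$ be small. There are $\epsilon'\in(0,\epsilon)$ and $C$ such that, for any number of holomorphic functions $h_i$ on $U_\epsilon$ with $|h_i|\le1$,*

$$\sup_{V\cap U_\epsilon}\prod_i|h_i|\ \ge\ \prod_i\Big(\sup_{V\cap U_{\epsilon'}}|h_i|\Big)^C .$$

Proof: This is trivial if $V$ is a point. Otherwise take $O\subset U_\epsilon$ as in (F1), and $\epsilon'$ with $\overline U_{\epsilon'}\subset O$. Resolution of singularities [4] gives a connected complex manifold $\tilde V$ and a proper holomorphic map of $\tilde V$ onto $V\cap O$. Let $K$ be the preimage of $\overline U_{\epsilon'}$, which is compact. Let $\pi$ be a smooth probability measure with compact support in $\tilde V$.

The plurisubharmonic functions $v\le0$ on $\tilde V$ with $\max_Kv=-1$ are bounded in $L^1_{\rm loc}$ [8, Theorem 3.2.12]. By scaling and the maximum principle, $\int v\,d\pi\ge C\max_Kv$ for every plurisubharmonic $v\le0$. Apply this to the pullbacks of $\log|h_i|$ and add. ∎

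For an irreducible germ $V$ and $\varphi\in\mathcal O$, let $\operatorname{ord}_V\varphi$ be the largest $\nu\le\infty$ such that all derivatives of $\varphi$ of order less than $\nu$ vanish on $V$. This is the order of $\varphi$ at a generic point of $V$. Hence the order of a product is the sum of the orders, and the order of a sum is at least their minimum.

Let $\mathfrak p_0$ be the ideal of $V_0:=\{y=0\}$. Define recursively

$$(2.1)\qquad \mathfrak p_{j+1}:=\{\varphi\in\mathcal O:\ \operatorname{ord}_{V_j}(\varphi\circ T^k)\to\infty\ \text{ as }k\to\infty\},$$

and let $V_{j+1}$ be its zero set. Each $\mathfrak p_j$ is prime and satisfies

$$(2.2)\qquad \varphi\in\mathfrak p_j\iff\varphi\circ T\in\mathfrak p_j .$$

This is clear for $j=0$, since $T$ is the identity on $V_0$. If it holds for $j$, then $T(V_j)\subset V_j$, and the chain rule shows that the orders in (2.1) are nondecreasing in $k$. The rules for sums and products then show that $\mathfrak p_{j+1}$ is a prime ideal, and (2.2) for $j+1$ is immediate.

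By (2.2), $\mathfrak p_{j+1}\subset\mathfrak p_j$. So $V_0\subset V_1\subset\cdots$. Every strict inclusion raises the dimension, and after the first equality the chain is constant. We represent $V_j$ by the zero set of finitely many generators of $\mathfrak p_j$. Then $T$ maps $V_j\cap U_\epsilon$ into itself for small $\epsilon$.

This chain determines the rate at which every analytic function decays along the iteration.

**Lemma 2.** *Let $\varphi\in\mathcal O$ and $j\ge0$. The following hold for all sufficiently small $\epsilon$.*

*a) If $\varphi\in\mathfrak p_j$, then $\sup_{U_\epsilon}|\varphi\circ T^k|\le\exp(-ck^{j+1})$ for large $k$.*

*b) If $\varphi\notin\mathfrak p_j$, then $\sup_{V_j\cap U_\epsilon}|\varphi\circ T^k|\ge\exp(-C(k+1)^j)$ for all $k\ge0$.*

*c) If $\varphi\in\mathfrak p_j=\mathfrak p_{j+1}$, there is $\theta>1$ with $\sup_{U_\epsilon}|\varphi\circ T^k|\le\exp(-\theta^k)$ for large $k$.*

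Proof: We may assume $|\varphi|\le1$. All three suprema are nonincreasing in $k$. For $j=0$, a) follows from the contraction of $y$, and b) from $T|_{V_0}=\mathrm{id}$. Assume a) and b) for $j$, and write $V:=V_j$, $V':=V_{j+1}$.

Given a finite $\nu\le\operatorname{ord}_V\varphi$, let $\sigma_k(z)$ be the homogeneous term of degree $\nu$ in the Taylor series of $\varphi\circ T^k$ at $z$. The terms of lower degree vanish on $V$. Therefore

$$(2.3)\qquad \sigma_{k+i}(z)(h)=\sigma_i(T^kz)\big(DT^k(z)h\big),\qquad z\in V\cap U_\epsilon .$$

Moreover, $\operatorname{ord}_V(\varphi\circ T^k)>\nu$ exactly when $\sigma_k$ vanishes on $V$.

*Part a) for $j+1$.* Take $O\subset U_{\epsilon/2}$ as in (F1). The maximal rank of $DT^k$ on $V\cap O$ is nonincreasing in $k$, so it is constant from some $k=M\ge1$ on. We claim that every $\varphi\in\mathfrak p_{j+1}$ of finite order $\nu$ along $V$ satisfies

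$$(2.4)\qquad \operatorname{ord}_V(\varphi\circ T^M)>\nu .$$

Indeed, $\sigma_k$ vanishes on $V$ for some $k\ge M$. Put $z':=T^{k-M}z$. For $z$ in a dense subset of $V$ near $0$, the matrix

$$DT^k(z)=DT^M(z')\,DT^{k-M}(z)$$

has the maximal rank, and so has the same range as $DT^M(z')$. By (2.3), $\sigma_0(T^kz)$ vanishes on this range, which gives $\sigma_M(z')=0$. Thus $\sigma_M\circ T^{k-M}$ vanishes on $V$. By (2.2) so does $\sigma_M$, proving (2.4).

Repeated use of (2.4) gives $\operatorname{ord}_V(\varphi\circ T^k)\ge\lfloor k/M\rfloor$. By (F1), $\varphi\circ T^k$ vanishes to this order at every point of $V\cap O$. Apply the Schwarz lemma about a point of $V$ nearest to $z$. In a neighbourhood of $0$ independent of $k$, this yields

$$|\varphi(T^kz)|\le\big(C\operatorname{dist}(z,V)\big)^{\lfloor k/M\rfloor}.$$

Part a) for the generators of $\mathfrak p_j$, together with (F2), gives $\operatorname{dist}(T^kz,V)\le\exp(-ck^{j+1})$ for large $k$. Substituting $T^kz$ for $z$, we obtain $|\varphi(T^{2k}z)|\le\exp(-ck^{j+2})$. Monotonicity covers the odd indices.

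*Part b) for $j+1$.* Let $\varphi\notin\mathfrak p_{j+1}$. By monotonicity we may replace $\varphi$ by any $\varphi\circ T^l$. So assume that $\operatorname{ord}_V(\varphi\circ T^k)=\nu<\infty$ for all $k$.

Regard the $\sigma_k$ as nonzero vectors over the quotient field of $\mathcal O/\mathfrak p_j$. The spaces $\operatorname{span}\{\sigma_k:k\ge l\}$ have finite dimension and decrease with $l$, so they are eventually constant. After a further replacement of $\varphi$ we therefore have a relation

$$\psi\,\sigma_0=\sum_{i=1}^l\psi_i\,\sigma_i\quad\text{on }V,\qquad \psi,\psi_i\in\mathcal O,\quad\psi\notin\mathfrak p_j,\quad|\psi|\le1 .$$

Evaluating it at $T^kz$ and using (2.3) gives

$$\psi(T^kz)\,\sigma_k(z)=\sum_{i=1}^l\psi_i(T^kz)\,\sigma_{k+i}(z),\qquad z\in V\cap U_\epsilon .$$

Hence $R_k(z):=\max_{0\le i<l}\|\sigma_{k+i}(z)\|$ satisfies $|\psi(T^kz)|R_k(z)\le CR_{k+1}(z)$, and

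$$R_k(z)\ge C^{-k}\|\sigma_0(z)\|\prod_{i<k}|\psi(T^iz)| .$$

Some coefficient of $\sigma_0$ is not in $\mathfrak p_j$. Apply Lemma 1 to a constant multiple of this coefficient and to the functions $\psi\circ T^i$, and use b) for $\psi$. For every small $\epsilon_1$ we get

$$(2.5)\qquad \sup_{V\cap U_{\epsilon_1}}R_k\ge\exp\big(-C(k+1)^{j+1}\big).$$

It remains to bound $R_k$ in terms of $\delta_k:=\sup_{V'\cap U_\epsilon}|\varphi\circ T^k|$. Note that $0<\delta_k\le1$ by (2.2). Let $\alpha$ be the exponent in (F2) for generators $\varphi_i$ of $\mathfrak p_{j+1}$. By (2.1) there is $M$ with $\operatorname{ord}_V(\varphi_i\circ T^M)\ge\alpha(\nu+1)$ for all $i$. For $\epsilon_1$ sufficiently small compared with $\epsilon$, it follows that

$$\operatorname{dist}\big(T^M(z+h),V'\big)\le C\|h\|^{\nu+1},\qquad z\in V\cap U_{\epsilon_1},\quad\|h\|\le\epsilon_1 .$$

Since $0\in V'$, this distance is attained in $U_{\epsilon/2}$. There, by Cauchy's estimates, the derivatives of $\varphi\circ T^k$ of each fixed order are bounded uniformly in $k$. Consequently $|\varphi(T^{k+M}(z+h))|\le\delta_k+C\|h\|^{\nu+1}$, and Taylor's formula gives

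$$|\sigma_{k+M}(z)(h)|\le\delta_k+C\|h\|^{\nu+1}.$$

Take $\|h\|=\epsilon_1\delta_k^{1/(\nu+1)}$. Since $\delta_k$ is nonincreasing, we find $R_{k+M}\le C\delta_k^{1/(\nu+1)}$ on $V\cap U_{\epsilon_1}$. With (2.5) this proves b).

*Part c).* Let $\varphi_i$ generate $\mathfrak p_j$, put $\rho:=\sum|\varphi_i|$, and take $\alpha$ from (F2). Since $\mathfrak p_j=\mathfrak p_{j+1}$, there is $M$ with $\operatorname{ord}_{V_j}(\varphi_i\circ T^M)\ge2\alpha$ for all $i$. Near $0$,

$$\rho(T^Mz)\le C\operatorname{dist}(z,V_j)^{2\alpha}\le C\rho(z)^2 .$$

As $\rho(0)=0$ and $|\varphi|\le C\rho$, the assertion follows. ∎

The first step of the chain is controlled by the Jacobian. Let $r$ be the number of nonzero eigenvalues of $D_{(x,w)}(\Phi,\Psi)(z_*)$, counted with multiplicity.

**Lemma 3.** $\dim V_1\ge b+r$.

Proof: Let $\mathfrak m$ be the maximal ideal of $\mathcal O$. Composition with $T$ acts linearly on $\mathcal O/\mathfrak m^{l+1}$. Its eigenvalues are the monomials of degree at most $l$ in the eigenvalues of $DT(0)$. Exactly $b+r$ of the latter are nonzero, so every power of this linear map has rank at least $\binom{b+r+l}{l}$. By (2.1), a sufficiently high power annihilates the image of $\mathfrak p_1$. Hence

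$$\dim_{\mathbf C}\mathcal O/(\mathfrak p_1+\mathfrak m^{l+1})\ge\binom{b+r+l}{l}.$$

For large $l$ the left side is a polynomial in $l$ of degree $\dim V_1$, by the Hilbert-Samuel theorem [2, Chapter 11]. ∎

## 3. Local Convergence Analysis

For a real neighbourhood $U$ of an attractive fixed point $z_*$, define the worst-case error

$$E_k:=\sup\{\|x_k-x(a)\|:\ (a,x_0,w_0)\in U\}.$$

**Theorem 1.** *Let $T=(a,\Phi,\Psi)$ be real analytic near an attractive fixed point, and let $r$ be as in Lemma 3. Exactly one of the following holds for all sufficiently small $U$.*

*(i) There is an integer $j$ with $1\le j\le p+1$ and $j\le\max\{1,p-r+2\}$ such that*

$$(3.1)\qquad \exp(-Ck^j)\le E_k\le\exp(-ck^j)\quad\text{for large }k,$$

*and for almost every $(a,x_0,w_0)\in U$*

$$(3.2)\qquad \limsup_k\|x_k-x(a)\|^{1/k^j}>0 .$$

*(ii) There is $\theta>1$ with $E_k\le\exp(-\theta^k)$ for large $k$. In this case $r\le p$.*

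Remarks: 1. Worst-case rates such as $k^{-k}$, $\exp(-k^{3/2})$ or $\exp(-2^{\sqrt k})$ are thus impossible at an attractive fixed point of an analytic iteration.

2. For $p\ge1$, the iteration $w_1^+=w_1/2$, $w_i^+=w_{i-1}w_i$, $x^+=w_px$ has $j=p+1$.

Proof: The components of $x-x(a)$ belong to $\mathfrak p_0$, and their zero set has dimension $b+p$. If they belong to every $\mathfrak p_j$, then Lemma 2c) and Lemma 3 give (ii).

Otherwise let $j\ge1$ be the first index for which one of them is not in $\mathfrak p_j$. Then $V_0\subsetneq\dots\subsetneq V_j$ and $\dim V_{j-1}\le b+p$. Since $\dim V_0=b$, we get $j\le p+1$. If $j\ge2$, Lemma 3 gives $b+r+j-2\le b+p$.

Lemma 2a) yields the upper bound in (3.1). By Lemma 2b) and (F3), every compact real set $S$ of positive measure near $z_*$ satisfies

$$\sup_S\|x_k-x(a)\|\ge\exp(-C_Sk^j),\qquad k\ge1.$$

This gives the lower bound in (3.1). If (3.2) failed on a set of positive measure, Egorov's theorem would provide such an $S$ on which $\|x_k-x(a)\|^{1/k^j}\to0$ uniformly, a contradiction. ∎

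We now return to rational methods for (P). In case (ii) the fast convergence comes from an invariant analytic set that attracts at least quadratically after a fixed number of steps. Its algebraic closure has the same property, so it must not pass through a fixed point whose $x$-part is wrong. This is the idea of the next proof.

**Theorem 2.** *Let a rational method satisfy (A). Let $z_*$ be an attractive fixed point such that $x(a)$ is a regular minimizer for all $a$ near $a_*$. Suppose that case (ii) of Theorem 1 holds. Then there is a rectangular matrix $L$ of real rational functions, whose denominators do not vanish identically on the branch, such that*

$$(3.3)\qquad H\big(a,x(a)\big)=L\big(a,x(a),w(a)\big)\,L\big(a,x(a),w(a)\big)^T$$

*for all $a$ near $a_*$ at which the right side is defined.*

Remark: By Theorem 1, case (ii) holds as soon as every neighbourhood of $z_*$ contains a set of positive measure on which $\|x_k-x(a)\|^{1/k^{p+1}}\to0$.

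Proof: Let $J$ be the prime ideal of real polynomials in $z$ that vanish on the branch, and let $F$ be the quotient field of $\mathbf R[z]/J$. Over $F$ we can write

$$H=G\operatorname{diag}(h_1,\dots,h_n)\,G^T,\qquad\det G\neq0 .$$

If every $h_i$ is a sum of squares in $F$, then (3.3) follows. Suppose that some $h_i$ is not. We shall contradict (A)1).

By the Artin-Schreier theorem, $h_i$ is negative in some ordering of $F$. The Artin-Lang theorem then gives a real zero $\bar z=(\bar a,\bar x,\bar w)$ of $J$ at which $h_i<0$ and finitely many prescribed polynomials outside $J$ are nonzero [5, Chapters 1 and 4]. We choose them so that all denominators involved, and also

$$q,\qquad\det G,\qquad\det(Dg\,Dg^T),\qquad\det(H+I-\Pi),$$

are nonzero at $\bar z$. The equations $T(z)=z$, $g=0$ and $\Pi\nabla f=0$ hold on the branch, and therefore at $\bar z$. The matrix $H$ has a negative eigenvalue there. So $\bar z$ is a fixed point and $\bar x$ is a wrong point.

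Let $V$ be the last member of the chain (2.1) at $z_*$. In case (ii) we have $V\subset\{x=x(a)\}$. In the original coordinates, let $\mathcal I$ be the ideal of complex polynomials vanishing on $V$. Let $\varphi_i$ be finitely many generators of $\mathcal I$, let $\overline V$ be their complex zero set, and put $\rho:=\sum|\varphi_i|$. Since $V$ contains the branch, the real and imaginary parts of each $\varphi_i$ lie in $J$. Hence $\rho(\bar z)=0$.

Take $\mathcal N,\mathcal M_0,\mathcal M$ from (A)2) at $\bar z$. Shrink $\mathcal N$ to a compact neighbourhood on which $Dg$ has rank $m$ and all K.-T. points are wrong. Put $K:=\mathcal N\times\mathcal M$. The functions $\varphi_i\circ T$, $\Phi-x$, $g$ and $\Pi\nabla f$ vanish on $V$. Their numerators therefore belong to $\mathcal I$, and

$$(3.4)\qquad \rho(Tz)+\|\Phi(z)-x\|+\|g(x)\|+\|\Pi\nabla f(x)\|\le C\rho(z),\qquad z\in K .$$

By (F2), $\operatorname{dist}(z,\overline V)^\alpha\le C\rho(z)$ on $K$. As $V$ is the last member of the chain, there is $M$ with $\operatorname{ord}_V(\varphi_i\circ T^M)\ge2\alpha$ for all $i$.

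The complex points from which $M$ steps are defined form a set $\{q_M\neq0\}$, with $q_M$ a polynomial. Each derivative of $\varphi_i\circ T^M$ is a polynomial divided by a power of $q_M$. For derivatives of order less than $2\alpha$ this polynomial vanishes on $V$, and hence on all of $\overline V$. The set

$$K_M:=\{z:\ z,Tz,\dots,T^{M-1}z\in K\}$$

is compact and lies in $\{q_M\ne0\}$. Taylor's formula at a nearest point of $\overline V$ now gives

$$(3.5)\qquad \rho(T^Mz)\le C\operatorname{dist}(z,\overline V)^{2\alpha}\le C\rho(z)^2,\qquad z\in K_M .$$

(For points bounded away from $\overline V$, the first inequality follows from compactness.)

Let $z_0$ be any real point sufficiently close to $\bar z$, so that $\rho(z_0)$ is small. As long as $z_0,\dots,z_k\in K$, (3.4) and (3.5) imply

$$\sum_{i\le k}\|x_{i+1}-x_i\|\le C\sum_{i\le k}\rho(z_i)\le C\rho(z_0).$$

Thus $(a,x_{k+1})\in\mathcal N$, and $z_{k+1}\in K$ by (A)2). By induction the estimate holds for all $k$. So $x_k$ converges and $\rho(z_k)\to0$. By (3.4) the limit is a K.-T. point, and it is wrong by the choice of $\mathcal N$. This happens for a whole neighbourhood of $\bar z$, contrary to (A)1). ∎

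To apply Theorem 2 we need an identity principle. Call $(a,x)$ a *K.-T. pair* if $x$ is a K.-T. point of the problem $a$. Choose $x$, $u$ and the Taylor coefficients of $f$ and $g$ at $x$ freely, except for $g(x):=0$ and $\nabla f(x):=-Dg(x)^Tu$. This represents the set of K.-T. pairs as a polynomial image of a real vector space. Regular minimizers and wrong points each correspond to a nonempty open subset of that space. Therefore:

**(I)** A polynomial in $(a,x)$ either vanishes on all K.-T. pairs or is nonzero on a dense subset of them. In particular, a rational identity that holds at all K.-T. pairs near one regular pair holds at every K.-T. pair where its denominators are nonzero.

**Theorem 3.** *Let a rational method with memory $p$ satisfy (A). Suppose there is a rational map $\omega$ such that, for every regular minimizer $x$ of every problem $a$, the point $(a,x,\omega(a,x))$ is defined and is an attractive fixed point. Then case (i) of Theorem 1 holds at each of these fixed points, with*

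$$j\le\gamma=\max\{1,p-d+2\}.$$

*In particular, $\limsup_k\|x_k-x(a)\|^{1/k^\gamma}>0$ for almost all nearby $(a,x_0,w_0)$.*

Proof: In case (ii), substituting $w=\omega(a,x)$ into (3.3) and using (I) would make $H$ positive semidefinite at some wrong point. So case (i) holds at every regular minimizer.

Let $r_0$ be the largest value of $r$ over all regular minimizers. We show that $r_0\ge d$. By (I), at every K.-T. pair where $\omega$ and $T$ are defined, $(a,x,\omega(a,x))$ is a fixed point. Again by (I), the characteristic polynomial of its Jacobian in $(x,w)$ has the form

$$\xi^{\,n+p-r_0}\,\chi(\xi),$$

where $\chi$ is monic of degree $r_0$ with coefficients rational in $(a,x)$. The Schur-Cohn criterion [11] provides $r_0$ polynomials $D_1,\dots,D_{r_0}$ in these coefficients which are all positive exactly when all zeros of $\chi$ lie in the open unit disc.

Consider the problems

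$$g_i(x)=x_{d+i}\quad(1\le i\le m),\qquad f(x)=\tfrac12\sum_{i=1}^dt_ix_i^2$$

at the K.-T. point $x=0$. The $D_l$, the denominators of $\omega$, and $q(a,0,\omega(a,0))$ become rational functions of $t$. None vanishes identically, since the fixed point is attractive when all $t_i>0$. Put

$$t_i=\eta_i\,\epsilon^{N^i},\qquad\eta\in\{-1,1\}^d,$$

where $N\ge2$ exceeds the degrees of all their numerators and denominators. As $\epsilon\downarrow0$, each of these polynomials is dominated by a single term, and the choice of this term does not depend on $\eta$. So for small $\epsilon$ the fixed point is defined, and

$$\operatorname{sign}D_l=\prod_{i=1}^d\eta_i^{\nu_{li}}$$

with integers $\nu_{li}$. No minus sign precedes the product, because $D_l>0$ for $\eta=(1,\dots,1)$.

The conditions $D_l>0$ are thus $r_0$ homogeneous linear equations in $d$ unknowns over the field with two elements. If $r_0<d$, they have a solution $\eta\ne(1,\dots,1)$. This gives an attractive fixed point whose $x$-part is wrong. By (I), the branch through it consists of the nearby wrong points and their values of $\omega$. This contradicts (A)1). Hence $r_0\ge d$.

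By (I), $r=r_0$ on a dense set of regular minimizers. At these, Theorem 1 gives $j\le\gamma$. At any other regular minimizer, the upper bound in (3.1) holds on a neighbourhood that contains fixed points of the former kind. Comparison with the lower bound at one of them again gives $j\le\gamma$. ∎

Remarks: 1. For $p<d$, assumption (A)2) is not needed. The proof of $r_0\ge d$ does not use it, and $r>p$ forces case (i) with $j=1$.

2. If the hypothesis on $\omega$ is made only along one branch, the first paragraph of the proof still gives case (i) there, with $j\le p+1$.

## 4. SQP-Methods That Attain the Bounds

Put $\beta:=d\,(1+\operatorname{tr}W^2)$. For $1\le i\le d$, let $c_i(a,x)$ be the $i$-th elementary symmetric function of the eigenvalues of $H/\beta$. These functions are rational. The eigenvalues $t_1,\dots,t_d$ of the reduced Hessian divided by $\beta$ satisfy $|t_i|\le1/(2d)$. Hence $|c_i|\le\frac12$.

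At a regular minimizer all $c_i$ are positive. At a wrong point some $t_i$ equals $-\tau$, where $|c_d|\le\tau\le1$, and then $\tau^d+\sum_ic_i\tau^{d-i}=0$. With $c_i^-:=\max\{-c_i,0\}$ this gives

$$(4.1)\qquad \sum_{i=1}^dc_i^-\ \ge\ |c_d|^d\ \ge\ c_d^{2d}\ >0 .$$

For $p\ge d$ we use the exact Hessian and let the memory control only the stepsize:

$$(4.2)\qquad x^+=x+(1+\mu)\,s\big(x;W(x)\big),\qquad\mu=\mu(a,x,w)\ge0 .$$

Near any regular K.-T. point $\bar x$, and for bounded $\mu$, the Jacobian formula quoted in Section 1 gives

$$(4.3)\qquad x^+-\bar x=-\mu\,(x-\bar x)+O(\|x-\bar x\|^2).$$

So $\mu$ should tend to zero quickly at minimizers and stay above one at wrong points.

**Theorem 4.** *For every $p\ge0$ there is a rational SQP-method with memory $p$ that satisfies the hypotheses of Theorem 3 with $\omega=0$ and has $j=\gamma$ at every regular minimizer. For every problem $a$, the starting values $(x_0,w_0)$ from which it converges to a wrong point form a null set.*

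Proof: For $p<d$ take $x^+=x+\frac12s(x;\beta I)$ and $w^+=0$. This is essentially the method of [20, Theorems 1 and 2], and (A)2) is clear. By (1.2), the eigenvalues of the $x$-iteration at a regular K.-T. point are $\frac12$ and $1-t_i/2$. So regular minimizers are attractive.

At a wrong point the Jacobian is invertible and hyperbolic, with an eigenvalue greater than one. Its local stable manifold is a null set. The Jacobian determinant is a nonzero rational function of $x$, so preimages of null sets are null. Since regular K.-T. points are isolated, avoidance follows as in [10]. Theorem 3 now gives $j=1$.

For $p\ge d$ let $S:=w_1^2+\dots+w_d^2$ and define

$$\mu_i:=1-c_i\quad(i\le d),\qquad\mu_{d+1}:=\frac{4S}{S+c_d^{2d}},\qquad\mu_{i+1}:=\frac{4w_i^2}{1+w_i^2}\quad(d<i\le p).$$

Use (4.2) with $\mu:=\mu_{p+1}$, and update the memory by

$$(4.4)\qquad w_i^+=\frac{\mu_iw_i}{1+w_i^2},\qquad1\le i\le p .$$

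Near every regular K.-T. pair the method is defined for all $w$, and $|w_i^+|\le2$. This gives (A)2).

*Speed.* At a regular minimizer with $w=0$, the Jacobian has the eigenvalues $1-c_i\in[\frac12,1)$ and zero. So the fixed point is attractive. The following estimates hold uniformly near it, for large $k$. At step $k$ we have $\mu_{d+1}\le\exp(-ck)$. Multiplying the factors in (4.4) gives, by induction on $l$,

$$\mu_{d+l}\le\exp(-ck^l),\qquad1\le l\le p-d+1=\gamma-1 .$$

By (4.3), the errors $e_k:=\|x_k-x(a)\|$ satisfy

$$e_{k+1}\le\big(\exp(-ck^{\gamma-1})+Ce_k\big)\,e_k .$$

Thus a bound $e_k\le\exp(-ck^l)$ with $l\le\gamma-1$ implies one with exponent $l+1$. Starting from $l=1$, we reach $e_k\le\exp(-ck^\gamma)$.

*Avoidance.* Consider a scalar recursion $v_{k+1}=\alpha_kv_k/(1+v_k^2)$ with $v_0\neq0$ and $0<\alpha_k\to\alpha$. We claim that

$$(4.5)\qquad v_k^2\to\max\{\alpha-1,0\}.$$

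If $\alpha\le1$, then $\ell:=\limsup|v_k|\le\frac12$ satisfies $\ell\le\ell/(1+\ell^2)$, so $\ell=0$. If $\alpha>1$, then $|v_k|$ is bounded. It is also bounded away from zero, because for large $k$ it increases whenever it is small. The numbers $\xi_k:=\log|v_k|$ satisfy

$$\xi_{k+1}=\log\alpha_k-\log(2\cosh\xi_k).$$

On each bounded interval the right side has a Lipschitz constant less than one in $\xi_k$. Hence $\xi_k$ tends to the fixed point $\frac12\log(\alpha-1)$ of the limiting map. This proves (4.5).

Now let all components of $w_0$ be nonzero. They then remain nonzero, and all $\mu_i$ remain positive. Suppose that $x_k$ converges to a wrong point $\bar x$. By (4.5), $S\to\sum c_i^-$. By (4.1), $\mu_{d+1}$ therefore has a limit of at least 2. If $\mu_i$ has such a limit for some $d<i\le p$, then $\lim w_i^2\ge1$ by (4.5), and so $\lim\mu_{i+1}\ge2$. Hence $\lim\mu\ge2$. By (4.3), convergence is then possible only if $x_k=\bar x$ for some $k$.

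For fixed $k$, $x_k$ is a rational function of $(x_0,w_0)$. It is not constant, since by (4.3) its derivative in $x_0$ at $(\bar x,w_0)$ is a nonzero multiple of $I$. So $\{x_k=\bar x\}$ is a null set. Taking the union over $k$ and over the countably many wrong points proves the last assertion, and with it (A)1). Finally, Theorem 3 and the speed estimate give $j=\gamma$. ∎

The last theorem shows that the situation of Theorem 2 does occur, and that Theorem 3 fails without the rationality of $\omega$.

**Theorem 5.** *There is a rational SQP-method with memory $d$ that satisfies (A) and has the following properties. Every regular minimizer gives an attractive fixed point with $w_i=\sqrt{c_i}$, near which $x_k$ converges R-quadratically. For every problem, the starting values leading to a wrong point form a null set.*

Proof: Use (4.2) with

$$\mu:=\frac{4d}{c_d^{2d}}\sum_{i=1}^d(w_i^2-c_i)^2,\qquad w_i^+=w_i-\frac{w_i\,(w_i^2-c_i)}{2w_i^2+\mu}.$$

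For all real $w$ we have $\mu\ge4d\,c_d^{-2d}\sum(c_i^-)^2$. At a wrong point this lower bound is at least 4, by (4.1) and the Cauchy-Schwarz inequality. So $\mu\ge2$ on a neighbourhood of the wrong pair, for all $w$.

On this neighbourhood the quotient $(w_i^2-c_i)/(2w_i^2+\mu)$ lies in $[-\frac14,\frac12]$, and it is nonnegative when $w_i^2\ge\frac12$. Hence $|w_i^+|\le\max\{|w_i|,1\}$. This proves (A)2) and keeps $\mu$ bounded along any run converging to the wrong point. By (4.3), such a run must reach that point in finitely many steps. As in the previous proof, this happens only on a null set.

At a regular minimizer $x_*$ let $w_*:=(\sqrt{c_i})_i$ and $\zeta:=\|x-x_*\|+\|w-w_*\|^2$. Then $\mu=O(\zeta)$, and up to terms of higher order the memory update is Newton's step for $w_i^2=c_i(a,x)$. With (4.3) this gives

$$\|w^+-w_*\|=O(\zeta),\qquad\|x^+-x_*\|=O(\zeta\,\|x-x_*\|).$$

So the Jacobian in $(x,w)$ is nilpotent, and the fixed point is attractive. Moreover $\zeta^+=O(\zeta^2)$, which gives R-quadratic convergence. ∎
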